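\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{claim}[proposition]{Claim}
\newcommand{\reals}{\mathbb{R}}

\title{The SM3 Regret Bound by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SM3 optimizer of Anil, Gupta, Koren and Singer saves memory by sharing
Adagrad's accumulators among parameters. Regret bounds for such methods are
usually proved by splitting the regret into two sums and estimating each by a
separate argument. We prove the SM3 bound without forming either sum. A
three-line induction shows that the linearized regret of each coordinate,
divided by the square root of its accumulator, stays below one fixed parabola.
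The proof invokes no outside result, holds for every cover and learning rate,
and needs no separate argument for accumulators that vanish. It applies
unchanged to the variant SM3-II.
\end{abstract}

\section{Introduction}

Adagrad \cite{duchi,mcmahan} stores a sum of squared gradients for every
parameter of a model. SM3 \cite{anil} stores one number for each set in a cover
of the parameters, and computes the individual learning rates from these. Its
main guarantee \cite[Proposition~1]{anil} says that Adagrad's regret bound
remains true when the shared statistics replace the exact ones.

We give a simpler proof of this guarantee. The idea is to measure the regret of
a coordinate in units of the square root of its accumulator. A step of length
$\eta|u|$ has the familiar second-order cost of gradient descent, which in these
units is $\eta u^2/2$. The same step enlarges the unit, and so shrinks the
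regret already incurred by a fraction of at least $u^2/2$. Once that regret is
$\eta$ or more, the shrinkage pays for the step. The second-order costs
therefore never have to be added up.

\subsection{Related work}

The proof in \cite{anil} imports a mirror descent bound from \cite{duchi} and a
matrix lemma from \cite{shampoo}, and connects them by comparing the SM3
preconditioner with Adagrad's. It is written for invertible preconditioners, and
the reader is asked to recheck it with pseudo-inverses in the singular case.

The simplest earlier route that we know is the elementary analysis of Adagrad by
Streeter and McMahan \cite{streeter}; see also \cite[Section~4.2.4]{orabona}. It
combines Zinkevich's summation by parts \cite{zinkevich} with the inequality
$\sum_t a_t/\sqrt{a_1+\dots+a_t}\le 2\sqrt{\sum_t a_t}$, which appears in
\cite{auer}. Ou and Wang \cite[Appendix~E.2]{ou} give a compact recent version
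for scalar step sizes. This analysis adapts readily to SM3, and we take from it
the reduction to one coordinate. Section~\ref{sec:discussion} compares it with
ours.

Potential functions are a standard tool for gradient methods \cite{bansal} and
for adaptive online learning \cite{foster}. Closest in spirit to our argument is
the work of Rodomanov et al.\ \cite[Section~3.1.2]{rodomanov}, who design a
different step-size rule so that the growth of the inverse step size balances
the error of each round.

\section{Preliminaries}

\subsection{Online optimization}

In round $t=1,\dots,T$ a learner plays $w_t\in\reals^d$, and then sees a gradient
(or subgradient) $g_t$ at $w_t$ of a convex loss $\ell_t:\reals^d\to\reals$. By
convexity, its regret against any $w^\star\in\reals^d$ satisfies
\begin{equation}\label{eq:linear}
  \sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(w^\star)\big)
  \le \sum_{i=1}^d\sum_{t=1}^T g_t(i)\big(w_t(i)-w^\star(i)\big).
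\end{equation}

\subsection{The SM3 algorithm}

Let $S_1,\dots,S_k$ be nonempty sets with union $[d]$, and let $\eta>0$. The
algorithm SM3-I of \cite{anil} starts from $w_1=0$ and $\mu_0=0$, and in round
$t$ computes, for all $r\in[k]$ and $i\in[d]$,
\begin{align*}
  \mu_t(r)&=\mu_{t-1}(r)+\max_{j\in S_r}g_t^2(j),\\
  \nu_t(i)&=\min_{r:S_r\ni i}\mu_t(r),\\
  w_{t+1}(i)&=w_t(i)-\eta\,g_t(i)\big/\sqrt{\nu_t(i)},
\end{align*}
where $0/0=0$. We put $\nu_0=0$. The cover by singletons gives Adagrad.

\section{The Regret Bound}
\label{sec:main}

\begin{proposition}[Anil, Gupta, Koren and Singer]\label{prop:main}
Run SM3-I on convex losses $\ell_1,\dots,\ell_T$. If $w^\star\in\reals^d$
satisfies $\|w_t-w^\star\|_\infty\le D$ for all $t\le T$, then
\[
  \sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(w^\star)\big)
  \le\Big(\eta+\frac{D^2}{2\eta}\Big)
  \sum_{i=1}^d\sqrt{\min_{r:S_r\ni i}\sum_{t=1}^T\max_{j\in S_r}g_t^2(j)}\;.
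\]
\end{proposition}

For $\eta=D$ the leading factor is $\frac32D$, so this contains
\cite[Proposition~1]{anil}, which is stated with $\eta=D$ and the factor $2D$.
(If $D=0$ the regret is zero.) The factor $\eta+D^2/(2\eta)$ also appears in the
proof given there.

The induction uses one property of the accumulators.

\begin{claim}\label{claim:growth}
For all $i$ and $t\ge1$, we have $\nu_t(i)\ge\nu_{t-1}(i)+g_t^2(i)$.
\end{claim}

\begin{proof}
In round $t$, every $\mu(r)$ with $S_r\ni i$ grows by at least $g_t^2(i)$. Hence
so does their minimum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix a coordinate $i$ and drop it from the notation. Write $x_t=w_t-w^\star$,
$h_t=\sqrt{\nu_t}$ and $u_t=g_t/h_t$, so that $x_{t+1}=x_t-\eta u_t$.
Claim~\ref{claim:growth} reads $h_{t-1}^2+g_t^2\le h_t^2$. Hence, even when
$h_t=0$,
\begin{equation}\label{eq:shrink}
  g_t=h_tu_t
  \qquad\text{and}\qquad
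  h_{t-1}\le h_t\sqrt{1-u_t^2}\le h_t\big(1-\tfrac12u_t^2\big).
\end{equation}
We show by induction on $t=0,\dots,T$ that
\begin{equation}\label{eq:invariant}
  \sum_{s=1}^t g_sx_s\le h_t\,\varphi(x_{t+1}),
  \qquad\text{where}\quad
  \varphi(x)=\eta+\frac{D^2-x^2}{2\eta}.
\end{equation}
Both sides vanish at $t=0$. For $1\le t\le T$ we have $|x_t|\le D$, so
$\varphi(x_t)\ge\eta>0$, and
\begin{align*}
  \sum_{s=1}^t g_sx_s
  &\le h_{t-1}\,\varphi(x_t)+g_tx_t
    &&\text{by induction}\\
  &\le h_t\Big(\varphi(x_t)-\tfrac12u_t^2\,\varphi(x_t)+u_tx_t\Big)
    &&\text{by \eqref{eq:shrink}}\\
  &\le h_t\Big(\varphi(x_t)-\tfrac12u_t^2\,\eta+u_tx_t\Big)
   =h_t\,\varphi(x_t-\eta u_t)
    &&\text{as $\varphi(x_t)\ge\eta$.}
\end{align*}
This proves \eqref{eq:invariant}. Since $\varphi\le\varphi(0)$, coordinate $i$
contributes at most $\varphi(0)\sqrt{\nu_T(i)}$ to \eqref{eq:linear}, and this is
the $i$th term of the asserted bound.
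\end{proof}

\subsection{SM3-II}

The second algorithm of \cite{anil} starts from $\mu'_0=0$ and makes the same
update with $\nu'_t$ in place of $\nu_t$, where
\[
  \nu'_t(i)=g_t^2(i)+\min_{r:S_r\ni i}\mu'_{t-1}(r),
  \qquad
  \mu'_t(r)=\max_{j\in S_r}\nu'_t(j).
\]

\begin{proposition}\label{prop:two}
Under the hypotheses of Proposition~\ref{prop:main}, applied to the iterates of
SM3-II, the regret is at most
$\big(\eta+\frac{D^2}{2\eta}\big)\sum_{i=1}^d\sqrt{\nu'_T(i)}$. Moreover,
$\nu'_T(i)\le\min_{r:S_r\ni i}\sum_{t=1}^T\max_{j\in S_r}g_t^2(j)$.
\end{proposition}

\begin{proof}
Put $\nu'_0=0$. For $t\ge0$ and $i\in S_r$ we have $\nu'_t(i)\le\mu'_t(r)$. So
$\nu'$ satisfies Claim~\ref{claim:growth}, and the proof above applies word for
word. For the second assertion, maximize $\nu'_t(j)\le\mu'_{t-1}(r)+g_t^2(j)$
over $j\in S_r$ and sum over $t$. This gives
$\nu'_T(i)\le\mu'_T(r)\le\sum_t\max_{j\in S_r}g_t^2(j)$ whenever $i\in S_r$.
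\end{proof}

\section{Discussion}
\label{sec:discussion}

Nothing in this section is needed for the proofs above. We keep the
one-coordinate notation.

\paragraph{Comparison with the standard proof.}
In our notation, the arguments in \cite{anil,streeter,ou} assume $h_t>0$ and
start from the decomposition
\[
  \sum_{t=1}^T g_tx_t
  =\frac1{2\eta}\sum_{t=1}^T h_t\big(x_t^2-x_{t+1}^2\big)
  +\frac\eta2\sum_{t=1}^T\frac{g_t^2}{h_t}.
\]
They then sum the first term by parts and bound the second by a square-root
summation inequality. In \cite{anil} that inequality is applied to Adagrad's
accumulators, which must also be introduced and compared with those of SM3. The
induction step above replaces the decomposition, both estimates and the
comparison. Because $h_t$ enters that step only as a multiplier, the singular
case disappears as well.

The two scalar facts that remain, the expansion of a square and
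$\sqrt{1-z}\le1-z/2$, also underlie the standard proof. Indeed, that proof yields
\eqref{eq:invariant} if one retains the boundary term that it normally discards.
Our contribution is to notice that this stronger statement carries itself from
one round to the next, and that SM3 has the per-round growth this requires. For
SM3-II, the growth inequality occurs in passing in \cite[Appendix~A.2]{anil},
where it serves the comparison with Adagrad.

\paragraph{Projections.}
The bound $D$ can be enforced by clipping the iterates to a box that contains
$w_1$ and $w^\star$. Clipping cannot increase $|x_{t+1}|$, so
$\varphi(x_t-\eta u_t)\le\varphi(x_{t+1})$ and the induction goes through.

\paragraph{Choice of the parabola.}
The short proof gives nothing away. At the tuning $\eta=D$ of \cite{anil}, the
function $\varphi$ in \eqref{eq:invariant} cannot be lowered at any point of
$[-D,D]$.

\begin{proposition}\label{prop:tight}
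Let $d=k=1$ and $\eta=D>0$. For every $x\in[-D,D]$ and $\delta>0$ there are a
comparator $w^\star$ and linear losses $\ell_1,\dots,\ell_T$ such that
$|x_t|\le D$ for all $t\le T$, $x_{T+1}=x$, $h_T>0$, and the regret of SM3-I is at
least $(\varphi(x)-\delta)\,h_T$.
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. Taking $x=0$ shows that $\frac32$ is
the smallest constant that can replace $2$ in \cite[Proposition~1]{anil}.

\section{Summary}

The regret bounds for both versions of SM3 follow from one fact, that each
accumulator grows by at least the squared gradient of its coordinate, and one
induction. The induction keeps the normalized regret below a fixed parabola, and
the height of that parabola is the constant in the bound.

\appendix

\section{Omitted Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{proof}
By scaling, assume $\eta=D=1$. Take $w^\star=-1$ and $\ell_t(w)=g_tw$ with
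$g_1=1$. Then $x_1=1$, $h_1=1$ and $x_2=0$. Let
$\rho_t=h_t^{-1}\sum_{s\le t}g_sx_s$ be the normalized regret. In any round
$t\ge2$ we can prescribe $u_t=u\in(-1,1)$ by choosing
$g_t=uh_{t-1}/\sqrt{1-u^2}$. This gives $h_{t-1}=h_t\sqrt{1-u^2}$, and so
\[
  \rho_t=\sqrt{1-u^2}\,\rho_{t-1}+ux_t,
  \qquad x_{t+1}=x_t-u.
\]

First take two steps with $u=-\frac12$, which return the position to $1$.

Next fix $0<\varepsilon<\min\{1,\delta/2\}$, put $c=\sqrt{1-\varepsilon^2}$, and
alternate $u=\varepsilon$ with $u=-\varepsilon$. Each such pair of steps returns
to position $1$ and maps $\rho$ to $c^2\rho+\varepsilon(c-1+\varepsilon)$. This
map is a contraction. Its fixed point $1-(1-c)/\varepsilon$ is at least
$1-\varepsilon$, because $c\ge1-\varepsilon^2$. Stop after a pair at which the
normalized regret has reached a value $\bar\rho\ge1-2\varepsilon$.

Finally, move from $1$ to $x$ in $n\ge3$ steps with $u=(1-x)/n$. Writing
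$b=\sqrt{1-u^2}$, we end with
\[
  \rho_T=b^n\bar\rho+\sum_{m=0}^{n-1}b^{\,n-1-m}\,u\,(1-mu).
\]
Every power of $b$ here lies between $1-nu^2\ge1-4/n$ and $1$, and
$\sum_m|u(1-mu)|\le2$. Hence, as $n\to\infty$,
\[
  \rho_T\longrightarrow\bar\rho+\int_x^1y\,dy
  \;\ge\;\varphi(x)-2\varepsilon\;>\;\varphi(x)-\delta.
\]
All positions visited lie in $[-1,1]$, so any large enough $n$ gives the required
losses.
\end{proof}

\end{document}
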